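\documentclass[10pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbf N}
\newcommand{\cL}{\mathcal L}
\newcommand{\e}{\varepsilon}
\newcommand{\f}{\varphi}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title{\bf Sharp Comparison Theorems for Quasi-Variational Inequalities with Non-Convex Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} We study quasi-variational inequalities (QVIs) of impulse control type with a fixed cost $\ell_0>0$. The Hamiltonian is Lipschitz in the derivative variables and satisfies the usual local structure condition, but need not be convex or concave. We prove comparison under the original definition of super-solution. Apart from a growth condition, the super-solution only has to oscillate by less than $\ell_0$ on a scale for which an explicit integral diverges. The sub-solution is arbitrary in the first order case, and obeys a Tychonoff type bound in the second order case. For bounded functions, neither the integral test nor the constant $\ell_0$ can be improved. For first order Hamiltonians satisfying global Lipschitz conditions, and coercive costs that are non-increasing in time, we compare all bounded semi-continuous sub- and super-solutions, provided the terminal data oscillate by less than $\ell_0$ on the scale $|x|^{-1}$. In dimension at least two this exponent is optimal: we construct such a QVI with a continuum of bounded, locally Lipschitz solutions.

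\medskip

\noindent{\bf Keywords:} Quasi-variational inequality, viscosity solution, comparison theorem, non-convex Hamiltonian, impulse control, non-uniqueness.

\medskip

\noindent{\bf AMS Mathematics Subject Classification.} 49L25, 49N25, 35B51.

\section{Introduction}

For finite horizon control problems and differential games, dynamic programming leads to equations of the form
\begin{equation}\label{HJ}
V_t+H(t,x,V_x,V_{xx})=0\quad\text{in }[0,T)\times\R^n,\qquad V(T,\cdot)=h.
\end{equation}
When the dynamics are deterministic, $H$ does not depend on $V_{xx}$; we call this the first order case. If the minimizer may also displace the state by a vector $\xi\in K\subseteq\R^n$ at the price $\ell(t,\xi)$, then \eqref{HJ} is replaced by the quasi-variational inequality (QVI, for short; see \cite{BL})
\begin{equation}\label{QVI}
\left\{\begin{array}{ll}
\min\big\{V_t+H(t,x,V_x,V_{xx}),\ \N[V]-V\big\}=0,&(t,x)\in[0,T)\times\R^n,\\[1mm]
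V(T,x)=h(x),&x\in\R^n,
\end{array}\right.
\end{equation}
where
$$\N[V](t,x)=\inf_{\xi\in K}\big\{V(t,x+\xi)+\ell(t,\xi)\big\}.$$

We write $E=[0,T]\times\R^n$ and $z=(t,x)$. We use the notion of solution that goes back to Barles \cite{Ba1,Ba2}, in its semi-continuous form.

\begin{definition}\label{def}
(i) An upper semi-continuous $V:E\to\R$ is a (viscosity) {\it sub-solution} of \eqref{QVI} if $V(T,\cdot)\le h$ and
\begin{equation}\label{vis}
\min\big\{\f_t+H(t,x,\f_x,\f_{xx}),\ \N[V]-V\big\}\ge0
\end{equation}
at every point of $[0,T)\times\R^n$ where $V-\f$ has a local maximum, for every $\f\in C^2$.

(ii) A lower semi-continuous $V:E\to\R$ is a {\it super-solution} if $V(T,\cdot)\ge h$ and the left side of \eqref{vis} is non-positive at every point of $[0,T)\times\R^n$ where $V-\f$ has a local minimum.

(iii) A function with both properties is a {\it solution}.
\end{definition}

Uniqueness results for impulse control QVIs can be found in \cite{Ba1,Ba2,TY}, and for games in \cite{Co,El}. For operators of Bellman type, comparison is obtained by mixing one of the two functions with a strict sub- or super-solution, following K.~Ishii \cite{KI}; see \cite{Se}. In particular, for Bellman operators with a compact control set and bounded running cost, Azimzadeh \cite[Theorem 2.13]{Az} compares all bounded sub- and super-solutions, for any bounded continuous $h$. Perninge \cite{Pe} allows non-linear Lipschitz drivers and polynomial growth, but his impulses never increase $|x|$ outside a fixed ball, which rules out translations.

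The work closest to ours is that of Zhou, Feng and Yong \cite[Theorem 3.1]{ZFY}. They consider general first order Hamiltonians whose Lipschitz constant in $V_x$ is $L(1+|x|^\mu)$ with $\mu<1$, and terminal data with
\begin{equation}\label{hold}
|h(x)-h(y)|\le L(1+|x|^\mu+|y|^\mu)|x-y|^\gamma .
\end{equation}
They strengthen the definition of a super-solution $\bar V$ by adding the constraint $\bar V\le\N[\bar V]$. Their cost is sub-additive and non-increasing in time. Both functions being compared must be sub-linear, Lipschitz in $t$ and globally H\"older in $x$.

The purpose of this paper is to find out how much regularity comparison needs when $H$ has no convexity. Throughout, there is a fixed cost $\ell_0>0$, and $H$ satisfies the Lipschitz and structure conditions (A1) below. The structure condition is not listed in \cite{ZFY}, but the conclusion there can fail without it (Example \ref{ex}). Our results are as follows.

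\begin{itemize}
\item Comparison holds under Definition \ref{def} if the super-solution satisfies a growth condition and oscillates by less than $\ell_0$ on a scale that passes an integral test (Theorem \ref{main}). Neither function has to be continuous, and $\ell$ need not be sub-additive or monotone. In the first order case nothing is assumed about the sub-solution; in the second order case only an upper bound is needed.
\item For bounded functions the integral test is necessary as well as sufficient, within the class (A1), and oscillation equal to $\ell_0$ cannot be allowed (Theorem \ref{nec}).
\item For first order $H$ with global Lipschitz bounds, and coercive $\ell$ non-increasing in $t$, bounded sub- and super-solutions need no regularity at all. A condition on $h$ is enough (Theorem \ref{data}). In the class \eqref{hold} with $\gamma>0$, it holds when $\mu\le\gamma$. When $\mu>\gamma$ and $n\ge2$, even uniqueness of bounded continuous solutions can fail (Theorem \ref{plane}). So the theorem of \cite{Az} does not extend to general Lipschitz Hamiltonians.
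\end{itemize}

The device of moving a maximum point by an optimal impulse is taken from earlier work; see \cite{TY,ZFY}. In \cite{ZFY} the sub-solution is also multiplied by a constant smaller than one, which for general $H$ produces an error proportional to the gradient. We avoid this by building the penalization from a smooth approximation of the super-solution itself.

\section{Viscosity Super-Solutions and Their Impulses}

For a symmetric matrix $Y$, let $\lambda^+(Y)$ be the positive part of its largest eigenvalue. We write $\langle x\rangle=\sqrt{1+|x|^2}$ and $B_r=\{|x|\le r\}$. Our standing assumptions are the following.

\medskip

{\bf(A1)} $H$ is continuous. There are continuous non-decreasing functions $c\ge1$ and $a\ge0$ on $[0,\infty)$ such that
\begin{equation}\label{lip}
H(t,x,p+q,X+Y)-H(t,x,p,X)\le c(|x|)|q|+a(|x|)\lambda^+(Y).
\end{equation}
For each $R>0$ there is a modulus $\omega_R$ such that
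\begin{equation}\label{str}
H(t,x,j(x-y),X)-H(t,y,j(x-y),Y)\le\omega_R\big(j|x-y|^2+|x-y|\big)
\end{equation}
whenever $t\in[0,T]$, $x,y\in B_R$, $j>0$ and
\begin{equation}\label{mat}
-3j\begin{pmatrix}I&0\\0&I\end{pmatrix}\le\begin{pmatrix}X&0\\0&-Y\end{pmatrix}\le3j\begin{pmatrix}I&-I\\-I&I\end{pmatrix}.
\end{equation}

{\bf(A2)} $K$ is non-empty and closed, and $\ell:[0,T]\times K\to[\ell_0,\infty)$ is continuous, with $\ell_0>0$.

\medskip

Condition \eqref{str} is the local form of \cite[(3.14)]{CIL}. The first order case is $a\equiv0$, and there \eqref{str} follows from $|H(t,x,p)-H(t,y,p)|\le\omega_R(|x-y|(1+|p|))$.

A {\it scale} is a non-increasing function $\delta:[0,\infty)\to(0,1]$. Given a scale, set
\begin{equation}\label{rho}
\rho(r)=\frac{c(r)}{\delta(r)}+\frac{a(r)}{\delta(r)^2}\ge1 .
\end{equation}
We call $(t,x)$ and $(s,y)$ {\it $\delta$-close} if $|x-y|\le\delta(r)$ and $|t-s|\le1/\rho(r)$, where $r=|x|\vee|y|$. The next two conditions concern a super-solution $\bar V$.

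\medskip

{\bf(S1)} There are $\nu\in(0,1]$ and $\alpha>0$ such that the negative part of $\bar V$ is $o(|x|^\nu)$ as $|x|\to\infty$, uniformly in $t$, and
$$\ell(t,\xi)\ge\alpha|\xi|^\nu\quad\text{whenever}\quad\bar V(t,x+\xi)+\ell(t,\xi)\le\bar V(t,x)+1 .$$

{\bf(S2)} There are $\eta\in[0,\ell_0)$ and a scale $\delta$ such that $|\bar V(z)-\bar V(z')|\le\eta$ for all $\delta$-close $z,z'\in E$.

\medskip

Call $\ell$ {\it coercive} if $\ell(t,\xi)\to\infty$ as $|\xi|\to\infty$, uniformly in $t$. If $\ell$ is coercive and $\bar V$ is bounded, the impulses occurring in (S1) form a bounded set, so (S1) holds with $\nu=1$. A uniformly continuous $\bar V$ satisfies (S2) with a constant scale.

In the lemmas of this section (A1)--(A2) hold, $V$ is a sub-solution, and $\bar V$ is a super-solution satisfying (S1). Their terminal data may differ. We put
\begin{gather*}
\mathcal I(t,x)=\big\{\xi\in K:\ \bar V(t,x+\xi)+\ell(t,\xi)\le\bar V(t,x)\big\},\\
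\cL\chi=\chi_t+c(|x|)|\chi_x|+a(|x|)\lambda^+(\chi_{xx}).
\end{gather*}
The first lemma is known; for continuous functions it is contained in \cite[Lemma 2.1]{ZFY}.

\begin{lemma}\label{con}
We have $V\le\N[V]$ on $[0,T)\times\R^n$.
\end{lemma}

\begin{proof}
Let $z_j$ maximize $V-j|\cdot-z|^2$ over a small compact neighborhood of $z$. Then $z_j\to z$, and for large $j$ and all $\xi\in K$,
$$V(z)\le V(z_j)\le V(t_j,x_j+\xi)+\ell(t_j,\xi).$$
Let $j\to\infty$ and use upper semi-continuity.
\end{proof}

\begin{lemma}\label{dbl}
Let $\chi$ be $C^2$ near $z_0\in[0,T)\times\R^n$. If $V-\bar V-\chi$ has a local maximum at $z_0$ and $\mathcal I(z_0)=\emptyset$, then $\cL\chi(z_0)\ge0$.
\end{lemma}

\begin{proof}
We first claim that, for some $\e>0$,
\begin{equation}\label{free}
\bar V(z)<\N[\bar V](z)\quad\text{whenever}\quad|z-z_0|+|\bar V(z)-\bar V(z_0)|<\e .
\end{equation}
Otherwise there are $z_j\to z_0$ and $\xi_j\in K$ with $\bar V(z_j)\to\bar V(z_0)$ and $\bar V(t_j,x_j+\xi_j)+\ell(t_j,\xi_j)\le\bar V(z_j)+1/j$. By (S1), $\alpha|\xi_j|^\nu\le C+\frac\alpha2|\xi_j|^\nu$, so $(\xi_j)$ is bounded. By lower semi-continuity, any limit point belongs to $\mathcal I(z_0)$, a contradiction.

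After adding $|z-z_0|^4$ to $\chi$, we may assume that $z_0$ is the unique maximum point in a compact relative neighborhood $U\subset[0,T)\times B_R$. For $k\ge j\ge1$, let $(t_j,x_j,s_j,y_j)$ maximize
$$(V-\chi)(t,x)-\bar V(s,y)-\frac j2|x-y|^2-\frac k2|t-s|^2$$
over $U\times U$, and set $p_j=j(x_j-y_j)$. The quantity $k|t_j-s_j|^2$ is bounded independently of $j$ and $k$. We can therefore choose $k=k(j)$ so large that
$$|H(t_j,y_j,p_j,Y)-H(s_j,y_j,p_j,Y)|\le1/j\qquad\text{for all }\|Y\|\le3j .$$
As usual \cite[Proposition 3.7]{CIL}, both points tend to $z_0$, $j|x_j-y_j|^2\to0$, and $(V-\chi)(t_j,x_j)-\bar V(s_j,y_j)\to(V-\chi-\bar V)(z_0)$. Semi-continuity then gives $\bar V(s_j,y_j)\to\bar V(z_0)$.

Multiplying the time variables by $\sqrt{k/j}$ turns the penalty into $\frac j2|z-z'|^2$. We apply the theorem on sums \cite[Theorem 3.2]{CIL} in these variables and keep the spatial blocks $X,Y$ of the two matrices; they satisfy \eqref{mat}. For large $j$, the points defining the limiting sub-jet of $\bar V$ at $(s_j,y_j)$ are covered by \eqref{free}. Hence, with $b=k(t_j-s_j)$ and $\chi$ evaluated at $(t_j,x_j)$,
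$$b+\chi_t+H(t_j,x_j,p_j+\chi_x,X+\chi_{xx})\ge0\ge b+H(s_j,y_j,p_j,Y).$$
By (A1), $0\le\cL\chi(t_j,x_j)+\omega_R(j|x_j-y_j|^2+|x_j-y_j|)+1/j$. Let $j\to\infty$.
\end{proof}

The penalizations in the next lemma are of the kind classically used for equations without an obstacle; see \cite{HI} for the first order case. The second one is of Tychonoff type.

\begin{lemma}\label{mp}
Let $\Gamma\in C^2(E)$ satisfy $\Gamma\ge1$, $\Gamma\to\infty$ as $|x|\to\infty$ uniformly in $t$, and
\begin{equation}\label{Gam}
\cL\Gamma\le C_0,\qquad a(|x|)|\Gamma_x|^2\le C_0
\end{equation}
for some $C_0>0$. Consider the following property of a point $z=(t,x)$:
\begin{equation}\label{D}
V(z)>\bar V(z),\quad\xi\in\mathcal I(z)\qquad\Longrightarrow\qquad\Gamma(t,x+\xi)<\Gamma(t,x).
\end{equation}

{\rm(i)} Let $a\equiv0$ and $O_\lambda=\{z\in E:\Gamma(z)<\lambda+(C_0+1)t\}$. If \eqref{D} holds in $O_\lambda$ and $V\le\bar V$ on $O_\lambda\cap\{t=T\}$, then $V\le\bar V$ in $O_\lambda$.

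{\rm(ii)} If \eqref{D} holds in $E$, $V(T,\cdot)\le\bar V(T,\cdot)$, and $V-\bar V\le Me^{M\Gamma^2}$ for some $M\ge1$, then $V\le\bar V$ in $E$.
\end{lemma}

\begin{proof}
(i) For $\e>0$ let $\chi=\e/(\lambda+(C_0+1)t-\Gamma)$ on $O_\lambda$. Then $\cL\chi<0$. The set $O_\lambda$ is bounded, and $\chi$ blows up at its boundary relative to $E$. So if the conclusion fails, then for small $\e$ the function $V-\bar V-\chi$ attains a positive maximum at some $z=(t,x)\in O_\lambda$, and $t<T$. By Lemma \ref{dbl} there is $\xi\in\mathcal I(z)$. Put $z'=(t,x+\xi)$. Lemma \ref{con} gives
$$V(z')-\bar V(z')\ge V(z)-\ell(t,\xi)-\bar V(z')\ge V(z)-\bar V(z).$$
By \eqref{D}, $z'\in O_\lambda$ and $\chi(z')<\chi(z)$. This contradicts maximality.

(ii) Let $\sigma=1/(18C_0M)$, and suppose that $V\le\bar V$ at a time $t_1\le T$. On the strip $E\cap\{t_1-\sigma<t\le t_1\}$ set
$$\chi=\e e^{m(t)\Gamma^2},\qquad m(t)=\frac1{9C_0(t-t_1+\sigma)}\ge2M .$$
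Since $m'=-9C_0m^2$,
$$\cL\chi\le\chi\big[m'\Gamma^2+C_0(2m\Gamma+2m+4m^2\Gamma^2)\big]\le\chi\Gamma^2(m'+8C_0m^2)<0 .$$
Where $V-\bar V-\chi>0$ we have $(m-M)\Gamma^2\le\log(M/\e)$, which defines a compact subset of the strip. So a positive supremum would be attained at a time $t<t_1$, and this is impossible exactly as in (i). Letting $\e\to0$ gives $V\le\bar V$ on the strip. Starting from $t_1=T$, finitely many steps of length $\sigma/2$ cover $E$.
\end{proof}

The function $\Gamma$ will be built from the following smoothing lemma.

\begin{lemma}\label{ins}
Let $\delta$ be a scale. Let $f,g:E\to\R$ satisfy $g-f\le M$, and $f(z)\le g(z')$ for all $\delta$-close $z,z'$. Then there is a smooth $\psi$ with $f\le\psi\le g$ and
\begin{equation}\label{psi}
|\psi_t|\le C\rho(|x|+3),\qquad|\psi_x|\le\frac C{\delta(|x|+3)},\qquad\|\psi_{xx}\|\le\frac C{\delta(|x|+3)^2}.
\end{equation}
\end{lemma}

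\begin{proof}
Extend $f$ and $g$ to $t\in\R$, constant in time for $t\le0$ and for $t\ge T$. For integers $k\ge0$ let
$$U_k=\Big\{|t|<\frac1{2\rho(k+2)},\ |x|<\frac{\delta(k+2)}2\Big\},\qquad m_k(z')=\inf_{z'+U_k}g .$$
The function $m_k$ is upper semi-continuous because $U_k$ is open. Suppose $|x|<k+1$ and $z'\in z+U_k$. Then $z'+U_k$ contains $z$, and all its points are $\delta$-close to $z$. Hence
$$g(z)-M\le f(z)\le m_k(z')\le g(z).$$
On $\{|x|<k+1\}$ let $\psi_k$ be the convolution of $m_k$ with a fixed mollifier, rescaled to have compact support in $U_k$. Then $f\le\psi_k\le g$. Derivatives of the mollifier have integral zero, so $\psi_k$ satisfies \eqref{psi} with $k+2$ in place of $|x|+3$, and $C$ independent of $k$.

Take a smooth partition of unity $\zeta_k(x)$ with supports in $\{||x|-k|<1\}$ and uniformly bounded first and second derivatives. Put $\psi=\sum_k\zeta_k\psi_k$. The derivatives of $\sum_k\zeta_k$ vanish, and on the support of $\zeta_k$ we have $|\psi_k-g|\le M$ and $k+2\le|x|+3$. This gives \eqref{psi}.
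\end{proof}

In our examples the functions are bounded and continuous and $\ell$ is coercive, so $\N[V]$ is continuous. It then suffices to check Definition \ref{def} for $0<t<T$; the case $t=0$ follows by perturbing the test function by $\pm\e/t$.

The following example is modelled on the non-uniqueness example of Crandall and Lions \cite{CL}. It shows that \eqref{str} cannot simply be omitted, even for H\"older continuous solutions.

\begin{example}\label{ex}
Let $\mathcal C\subset[0,1]$ be the ternary Cantor set, and let $\mathfrak c$ be the Cantor function, extended by $0$ and $1$. Let $w_1$ be the inverse of
$$X(w)=\int_0^w\min\{1,\operatorname{dist}(s,\mathcal C)\}\,ds,$$
and put $w_2=w_1+\mathfrak c(w_1)-1$ and $b=X'(w_1)$. Every interval contains an interval of comparable length that misses $\mathcal C$. Hence $w_1$ is locally $\frac12$-H\"older, and $w_2$ is locally H\"older as well. Take a smooth $f$ equal to $0$ on $(-\infty,1]$, equal to $1$ on $[2,\infty)$, and strictly increasing in between. Set
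$$V_i(t,x)=f\big(w_i(x)+T-t\big),\qquad i=1,2 .$$
These functions are bounded, Lipschitz in $t$ and globally H\"older in $x$. They agree at $t=T$, and differ where $w_1(x)<1<w_1(x)+T-t<2$.

Both solve $V_t+b(x)V_x=0$. Off $X(\mathcal C)$ this holds classically, since $w_i'=1/b$. On $X(\mathcal C)$ we have $b=0$ and $w_i'=+\infty$, so a test function can touch only where $f'=0$, and then $\f_t=0$. With $K=\R$ and $\ell=2+|\xi|$ we have $V_i<\N[V_i]$. Thus both functions solve \eqref{QVI}, also in the modified sense of \cite{ZFY}, and the hypotheses listed in \cite[Theorem 3.1]{ZFY} are satisfied. That theorem should therefore be read with a condition such as \eqref{str} added.
\end{example}

\section{Comparison Theorems}

A sub-solution remains a sub-solution when $h$, $H$ or $\ell$ is increased. So comparison for two QVIs with ordered data, as stated in \cite{ZFY}, reduces to comparison for the one with the larger data, and we treat a single QVI. Our main result is the following.

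\begin{theorem}\label{main}
Let {\rm(A1)--(A2)} hold. Let $\bar V$ be a super-solution of \eqref{QVI} satisfying {\rm(S1)--(S2)}, and suppose that
\begin{equation}\label{osg}
G(r):=\int_0^r\frac{s^{\nu-1}\,ds}{c(s)/\delta(s)+a(s)/\delta(s)^2}\longrightarrow\infty\qquad\text{as }r\to\infty .
\end{equation}

{\rm(i)} If $a\equiv0$, then $V\le\bar V$ in $E$ for every sub-solution $V$ of \eqref{QVI}.

{\rm(ii)} In general, $V\le\bar V$ in $E$ for every sub-solution $V$ such that $V-\bar V\le Me^{MG(|x|)^2}$ for some $M$.
\end{theorem}

For example, if $a\equiv0$, $c$ is constant, $\ell$ is coercive and $\bar V$ is bounded, then \eqref{osg} reads $\int^\infty\delta(r)\,dr=\infty$. The idea is that each impulse lowers $\bar V$ by at least $\ell_0$, and at distance $r$ it takes a time of order $1/\rho(r)$ to regain this height. Condition \eqref{osg} prevents repeated impulses from reaching infinity in finite time.

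\begin{proof}
Lemma \ref{ins}, with $f=\bar V-\eta$ and $g=\bar V$, gives a smooth $\psi$ satisfying \eqref{psi} and $\psi\le\bar V\le\psi+\eta$. Choose $\theta>0$ with $(1-\theta/\alpha)\ell_0>\eta$. By the lower bound in (S1), there is a constant $C_1$ such that
$$\Psi:=\psi+\theta\langle x\rangle^\nu+C_1\ge\frac\theta2(|x|+3)^\nu .$$
Let $\xi\in\mathcal I(t,x)$. Using $\langle x+\xi\rangle^\nu\le\langle x\rangle^\nu+|\xi|^\nu$ and (S1), we obtain
\begin{equation}\label{drop}
\begin{aligned}
\Psi(t,x+\xi)-\Psi(t,x)&\le\bar V(t,x+\xi)-\bar V(t,x)+\eta+\theta|\xi|^\nu\\
&\le\eta-(1-\theta/\alpha)\ell(t,\xi)<0 .
\end{aligned}
\end{equation}
The first and second derivatives of $\langle x\rangle^\nu$ are bounded and $\delta\le1$. So \eqref{psi} gives
\begin{equation}\label{Psi}
|\Psi_t|+c(|x|)|\Psi_x|+a(|x|)\big(\|\Psi_{xx}\|+|\Psi_x|^2\big)\le C\rho(|x|+3).
\end{equation}

For $w>0$ let $R(w)=(2w/\theta)^{1/\nu}$, so that $R(\Psi)\ge|x|+3$. The function
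$$\Phi_0(w)=G(R(w))=\frac2{\nu\theta}\int_0^w\frac{dw'}{\rho(R(w'))}$$
is concave and strictly increasing. Let $\Phi(w)$ be the average of $\Phi_0(w+s)$ against a smooth probability density supported in $0<s<1$. Then $\Phi$ is smooth and concave, $\Phi\ge\Phi_0$, and $0<\Phi'(w)\le C/\rho(R(w))$. Define
$$\Gamma=1+\Phi(\Psi)\ge1+G(|x|).$$
By \eqref{osg}, $\Gamma\to\infty$ as $|x|\to\infty$. Moreover $\Gamma_{xx}\le\Phi'(\Psi)\Psi_{xx}$ and $\Phi'(\Psi)\le C/\rho(|x|+3)$. Together with \eqref{Psi} and $\rho\ge1$, this gives \eqref{Gam}. By \eqref{drop}, property \eqref{D} holds everywhere. Both assertions now follow from Lemma \ref{mp}, letting $\lambda\to\infty$ in the first case.
\end{proof}

\begin{corollary}\label{cor}
Let {\rm(A1)--(A2)} hold with $c(r),a(r)\le L(1+r)$. Let $\bar V$ be a uniformly continuous super-solution satisfying {\rm(S1)} with $\nu=1$. Then $V\le\bar V$ for every sub-solution $V$ bounded above by a polynomial. If $a\equiv0$, this holds for every sub-solution.
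\end{corollary}

\begin{proof}
Here $\delta$ is constant, so $G(r)\ge C^{-1}\log(1+r)$.
\end{proof}

In \cite{ZFY}, $\bar V$ is sub-linear and globally $\kappa$-H\"older in $x$, and the proof uses a bound $\ell\ge\alpha|\xi|^\beta$ with $\beta>\kappa$. The impulses in (S1) then satisfy $\alpha|\xi|^\beta\le1+C|\xi|^\kappa$. They are therefore bounded, and (S1) holds with $\nu=1$. Hence Corollary \ref{cor} contains \cite[Theorem 3.1]{ZFY}, with \eqref{str} added. It also shows that the modified definition is not needed there, and that $\mu=1$ is allowed.

\medskip

We next remove (S2) as well. Consider continuous first order Hamiltonians which satisfy, for some $L\ge1$,
\begin{equation}\label{glob}
\begin{gathered}
|H(t,x,0)|\le L,\qquad|H(t,x,p)-H(t,x,q)|\le L|p-q|,\\
|H(t,x,p)-H(t,y,p)|\le L(1+|p|)|x-y| .
\end{gathered}
\end{equation}

\begin{theorem}\label{data}
Let \eqref{glob} and {\rm(A2)} hold, and let $\ell$ be coercive and non-increasing in $t$. Suppose that for some $\eta\in[0,\ell_0)$ and $\delta_0\in(0,1]$,
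\begin{equation}\label{hosc}
|h(x)-h(y)|\le\eta\quad\text{whenever}\quad|x-y|\le\frac{\delta_0}{1+|x|\vee|y|}.
\end{equation}
Then $V\le\bar V$ for every bounded sub-solution $V$ and every bounded super-solution $\bar V$ of \eqref{QVI}.
\end{theorem}

Condition \eqref{hosc} holds for every uniformly continuous $h$. It also follows from \eqref{hold} when $\gamma>0$ and $\mu\le\gamma$, with $\eta=3L\delta_0^\gamma$ and $\delta_0$ small.

\begin{proof}
We have (A1) with $c\equiv L$ and $a\equiv0$, and (S1) with $\nu=1$. The conclusion holds at $t=T$. We may therefore replace $V(T,\cdot)$ by the upper limit of $V$ from $\{t<T\}$, which is not larger. By Lemma \ref{con}, we then have $V\le\N[V]$ on all of $E$.

\smallskip
{\it Step 1. Lipschitz sub-solutions above $V$.} For $\Lambda\ge1$ set
$$k(s)=(1+\Lambda)e^{L(T-s)}-1,\qquad\Lambda'=L(1+k(0)).$$
Then $\Lambda\le k(s)\le\Lambda'\le2Le^{LT}\Lambda$. Define the sup-convolution
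$$W(t,x)=\max\big\{V(s,y)-k(s)|x-y|-\Lambda'(s-t):\ s\in[t,T],\ y\in\R^n\big\}.$$
This function is bounded and upper semi-continuous, and $W\ge V$. Every maximizer satisfies $|x-y|\le\osc V/\Lambda$. Also, $W$ is $k(0)$-Lipschitz in $x$, and $W-\Lambda't$ is non-increasing in $t$. For $s\ge t$ we have $V(s,y)\le V(s,y+\xi)+\ell(t,\xi)$, and hence $W\le\N[W]$.

Let $W-\f$ have a local maximum at $(t,x)$ with $t<T$, and let $(s,y)$ be a maximizer for $W(t,x)$. Then $|\f_x|\le k(s)$. If $s>t$, then $\f_t\ge\Lambda'\ge-H(t,x,\f_x)$. If $s=t$, then
$$(t',y')\mapsto V(t',y')-k(t')|x-y|-\f(t',y'+x-y)$$
has a local maximum at $(t,y)$. Since $k'=-L(1+k)$, we get from \eqref{glob}
$$0\le\f_t+k'(t)|x-y|+H(t,y,\f_x)\le\f_t+H(t,x,\f_x).$$
Thus $W$ is a sub-solution, with its own terminal data. In particular $W_t\ge-\Lambda'$ in the viscosity sense, so $W+\Lambda't$ is non-decreasing in $t$. Consequently
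\begin{equation}\label{W}
|W(t,x)-W(s,y)|\le2Le^{LT}\Lambda\big(|t-s|+|x-y|\big).
\end{equation}

\smallskip
{\it Step 2. Admissible gaps.} Call $b\in\R$ {\it admissible} if there is $d\in(0,1]$ such that
$$V(s,y)-b\le\bar V(t,x)\quad\text{whenever}\quad|t-s|\vee|x-y|\le\frac d{1+|x|\vee|y|}.$$
All large $b$ are admissible. Fix $\eta_1\in(\eta,\ell_0)$, and $\theta>0$ with $(1-\theta/\alpha)\ell_0>\eta_1$.

Let $b$ be admissible. Lemma \ref{ins}, with $\delta(r)=d/(1+r)$, gives a bounded smooth $\psi$ such that
$$V-b\le\psi\le\bar V,\qquad|\psi_t|+|\psi_x|\le C(1+|x|).$$
Set $\Gamma=\log\big(\psi+\theta\langle x\rangle+\|\psi\|_\infty+3\big)$. Then $\Gamma\ge1$, \eqref{Gam} holds, and $\Gamma-\log(1+|x|)$ is bounded. So there is $A\ge1$ such that for every $r\ge1$ we can find $\lambda$ with
\begin{equation}\label{O}
[0,T]\times B_r\subset O_\lambda\subset[0,T]\times B_{Ar}.
\end{equation}
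The computation \eqref{drop} uses the upper bound on $\bar V-\psi$ only at the point $(t,x)$. It therefore shows that
\begin{equation}\label{D2}
\bar V(z)\le\psi(z)+\eta_1,\quad\xi\in\mathcal I(z)\qquad\Longrightarrow\qquad\Gamma(t,x+\xi)<\Gamma(t,x).
\end{equation}

\smallskip
{\it Step 3. If $b$ is admissible, so is every number larger than $b':=\max\{b-\eta_1,\eta\}$.} Let $r\ge1$ and take $\lambda$ as in \eqref{O}. Use Step 1 with $\Lambda=Mr$, where $M\ge1$ is independent of $r$ and so large that
$$\frac{\osc V}\Lambda\le\frac{\delta_0}{2+Ar},\qquad|\psi_t|+|\psi_x|\le\Lambda\quad\text{on }[0,T]\times B_{Ar+1}.$$
For $x\in B_{Ar}$, the maximizers defining $W(t,x)$ lie in $B_{Ar+1}$. From $V\le\psi+b$ and \eqref{hosc} we obtain, for such $x$,
$$W(t,x)\le\psi(t,x)+b,\qquad W(T,x)\le h(x)+\eta\le\bar V(T,x)+b' .$$
At points of $O_\lambda$ where $W-b'>\bar V$, it follows that $\bar V<\psi+b-b'\le\psi+\eta_1$. By \eqref{D2}, Lemma \ref{mp}(i) applies to the sub-solution $W-b'$. It gives $W-b'\le\bar V$ on $[0,T]\times B_r$. Using $V\le W$ and \eqref{W}, we find
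$$V(s,y)\le\bar V(t,x)+b'+2Le^{LT}Mr\big(|t-s|+|x-y|\big),\qquad x\in B_r .$$
The choice $r=1+|x|\vee|y|$ proves the claim.

\smallskip
{\it Step 4. Conclusion.} By Step 3, the infimum of the admissible numbers is at most $\eta$. Hence $\eta_1$ is admissible. Carry out Step 2 with $b=\eta_1$. Wherever $V>\bar V$ we have $\bar V<\psi+\eta_1$, so \eqref{D2} gives \eqref{D} in all of $E$. Lemma \ref{mp}(i), with $\lambda\to\infty$, completes the proof.
\end{proof}

\section{Sharpness of the Conditions}

We first show that \eqref{osg} is necessary when $\nu=1$, for every choice of $c$, $a$ and $\delta$.

\begin{theorem}\label{nec}
Let $n\ge1$, $T>0$ and $0<\eta<\ell_0$, and let $K\ne\{0\}$ be a closed convex cone. Let $c,a$ be as in {\rm(A1)}, and let $\delta$ be a scale with $\int_0^\infty dr/\rho(r)<\infty$. Then there are $h$, $H$ and $\ell$ satisfying {\rm(A1)--(A2)} with these $c,a,\ell_0$, and bounded smooth functions $V,\bar V$, such that:

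{\rm(i)} $H$ and $\ell$ are independent of $t$, $0\le H\le1$, and $\ell$ is sub-additive and coercive;

{\rm(ii)} $\bar V$ is a solution of \eqref{QVI} with $0\le\bar V\le\ell_0$, and it satisfies {\rm(S1)} with $\nu=1$ and {\rm(S2)} with the given $\eta$ and $\delta$;

{\rm(iii)} $V$ is a sub-solution of \eqref{QVI}, and $V>\bar V$ somewhere.
\end{theorem}

\begin{proof}
After a rotation, $e_1\in K$. Choose smooth functions $\phi,b:\R\to[0,1]$ and $\zeta:\R\to[0,\infty)$, supported in $[-1,1]$, $[-2,2]$ and $[-3,3]$ respectively, such that
$$\phi(0)=1,\quad|\phi'|\le2,\qquad b=1\text{ on }[-1,1],\qquad\zeta\ge1\text{ and }\zeta'\ge1\text{ on }[-2,2].$$
Let $M=2\ell_0/\eta$ and $D=8M$. For $k\in\mathbb Z$ put
$$r_k=(|k|-1)^+D,\quad d_k=M\delta(r_k),\quad c_k=c(r_k),\quad a_k=a(r_k),\quad s_k(x_1)=\frac{x_1-kD}{d_k}.$$
The cells $\{|s_k|\le3\}$ are disjoint, and $|x_1|\ge r_k$ on the $k$th cell. Define
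$$h(x_1)=\ell_0\Big(1-\sum_k\phi(s_k)\Big),\qquad w(x_1)=\int_{x_1}^\infty\sum_k\frac{\zeta(s_k(y))}{c_k+a_k/d_k}\,dy .$$
We have $0<w\le M^2\|\zeta\|_{L^1}\sum_k1/\rho(r_k)<\infty$. Moreover $w'$ is bounded, and $w(x_1)\to0$ as $x_1\to\infty$. With $\sigma(s)=\min\{s^+,1\}$, let
\begin{gather*}
H(x,p,X)=1-\sum_kb(s_k)\Big[1-\sigma\big(c_k(p_1-h')+a_k(X_{11}-h'')\big)\Big],\\
\ell(\xi)=\ell_0\max\{1,|\xi|/D\}+\|w'\|_\infty\,\xi_1^- .
\end{gather*}
Then (i), (A2) and \eqref{lip} hold. The function $H$ is non-decreasing in $X$, and locally Lipschitz in $x$ uniformly in $(p,X)$. Since \eqref{mat} implies $X\le Y$, condition \eqref{str} holds too.

Let $\bar V(t,x)=h(x_1)$. From any point, an impulse of cost $\ell_0$ reaches the zero set of $h$, so $\N[\bar V]\equiv\ell_0$. Also $\bar V_t+H(x,\bar V_x,\bar V_{xx})=1-\sum_kb(s_k)$ is non-negative, and it vanishes where $h<\ell_0$. Thus $\bar V$ is a solution. On $[-r,r]$ we have $|h'|\le2\ell_0/(M\delta(r))=\eta/\delta(r)$, which gives (S2). Condition (S1) follows from boundedness and coercivity.

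Finally, take a smooth convex $\chi$ with $\chi=0$ on $(-\infty,0]$ and $0<\chi'\le1$ on $(0,\infty)$. Set
$$V(t,x)=h(x_1)+\chi\big(T-t-w(x_1)\big).$$
Then $V(T,\cdot)=h$, while $V(0,x)>\bar V(0,x)$ for large $x_1$. The function $V-h$ is non-decreasing and $\|w'\|_\infty$-Lipschitz in $x_1$, so $V\le\N[V]$. Where $|s_k|\le2$,
$$c_k(V_{x_1}-h')+a_k(V_{x_1x_1}-h'')\ge\chi'\cdot(-c_kw'-a_kw'')\ge\chi' .$$
Outside these sets $H=1$. Hence $H(x,V_x,V_{xx})\ge\chi'=-V_t$ everywhere, and (iii) follows.
\end{proof}

Apply this with $c\equiv1$, $a\equiv0$ and any integrable scale. Since $0\le\bar V\le\ell_0$, the resulting solution also satisfies the inequality in (S2) with $\eta=\ell_0$ and $\delta\equiv1$, and for this scale \eqref{osg} holds. So $\eta<\ell_0$ cannot be weakened to $\eta\le\ell_0$ in Theorem \ref{main}.

The Hamiltonians above may vary rapidly in $x$ at infinity. The next theorem shows that the failure persists under the global conditions \eqref{glob}, and that it affects solutions, not only sub-solutions.

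\begin{theorem}\label{plane}
Let $n\ge2$, $T>0$, $K=[0,\infty)e_1$ and $\ell(\xi)=1+|\xi|$. Let $\delta$ be a scale with $\int_0^\infty\delta(r)\,dr<\infty$. Then there are a continuous $H$ satisfying \eqref{glob} and a bounded continuous $h$ for which \eqref{QVI} has distinct solutions $V^m$, $m\in[1,2]$. Each $V^m$ takes values in $[0,6]$ and is Lipschitz on $[0,T]\times B_r$ with constant $C/\delta(r)$, for all $r>0$.
\end{theorem}

\begin{proof}
All functions will depend only on $(t,x_1,x_2)$.

\smallskip
{\it Step 1. Construction.} Define $q:\R\to[1,\infty)$ by
$$\frac1{q(y)}=\frac1{10}\int_0^\infty e^{-\tau/10}\,\delta\big((y-\tau)^+\big)\,d\tau .$$
Then $q(y)\le1/\delta(y^+)$, $\int_0^\infty dy/q<\infty$, $q$ is constant on $(-\infty,0]$, and
\begin{equation}\label{q}
q(y)\le q(y')\le e^{(y'-y)/10}q(y),\qquad y\le y' .
\end{equation}
In particular $q(y+6)<2q(y)$. For $t<T$ define $Y(t)$ by $\int_{Y(t)}^\infty dy/q=T-t$, and put $Y(t)=\infty$ for $t\ge T$. Then $Q(t):=Y'(t)=q(Y(t))$, and $Y(t)\to\infty$ as $t\uparrow T$.

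Choose a smooth $\vartheta$ with $1\le\vartheta'\le3$, $\vartheta(s)=s$ for $s\le0$, and $\vartheta(s)=s+1$ for $s\ge1$. Choose a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $t<T$ we write
$$s=Y(t)-x_1,\qquad k=\vartheta'(s),\qquad g(\pi)=\min\big\{k\pi,\ ((k+1)Q-\pi)^+\big\},\quad\pi\ge0 .$$
The function $g$ is concave on $[0,(k+1)Q]$ and convex on $[Q,\infty)$. It satisfies $g(0)=0$ and $0\le g\le kQ$. Define
$$H(t,x,p)=-\chi(s)\,g(|p_2|)\quad(t<T),\qquad H(T,x,p)=0 .$$
For $x$ in a bounded set, $H$ vanishes near $t=T$; hence $H$ is continuous. The function $g$ is $3$-Lipschitz in $\pi$ and $\pi$-Lipschitz in $k$. Since $\chi'$ and $\vartheta''$ are bounded, \eqref{glob} follows. Next, let
\begin{gather*}
P=6-12q(x_1)|x_2|,\qquad F=m+\vartheta(s)-\min\big\{1,\,Y(t+|x_2|)-Y(t)\big\},\\
V=V^m=(\min\{P,F\})^+\quad(t<T),\qquad V(T,\cdot)=h=P^+ .
\end{gather*}
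If $s>5$, then $F>6$ and $V=P^+$. So $V$ is continuous up to $t=T$. If $s<-2$, then $F<0$ and $V=0$. The functions $V^m$ are distinct, because $V^m=m$ where $x_1=Y(t)$ and $x_2=0$.

\smallskip
{\it Step 2. Derivatives and the constraint.} Let $Z=\{t<T,\ -2\le s\le5,\ P\ge0\}$. On $Z$,
$$|x_2|\le\frac1{2q(x_1)}<\frac1{q(Y(t)+1)},$$
and therefore $Y(t+|x_2|)<Y(t)+1$. So the truncation in $F$ is inactive near $Z$. There $F$ and $P$ decrease in $|x_2|$, at the rates $\pi_F=Y'(t+|x_2|)$ and $\pi_P=12q(x_1)$. On $Z$ we have
\begin{equation}\label{FP}
Q\le\pi_F\le2Q,\quad\pi_P\ge6Q,\qquad F_t=(k+1)Q-\pi_F=g(\pi_F),\quad P_t=0=g(\pi_P).
\end{equation}
By \eqref{q}, $P^+$ is $1$-Lipschitz in $x_1$. Off $Z$, $V$ coincides locally with $0$ or with $P^+$. Thus the first derivatives of $V$ are bounded by $Cq(x_1)$, which gives the stated Lipschitz bound.

Since $0\le\vartheta(s)-s\le1$, each of the functions $u=P^+$ and $u=F^+$ satisfies $u(t,x)\le u(t,x+\xi)+1+|\xi|$ for $\xi\in K$. So does their minimum. Hence $V\le\N[V]$.

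\smallskip
{\it Step 3. $V$ is a sub-solution.} Let $\f$ touch $V$ from above at a point with $0<t<T$. If $V=0$ there, then $\f$ has a local minimum, so its first derivatives vanish and $\f_t+H=0$. If $s>5$, then $\f_t=H=0$. Otherwise the point lies in $Z$, and $V=\min\{P,F\}$ nearby.

Suppose $x_2\ne0$. With $x_1$ frozen, $F$ and $P$ are $C^1$ in $(t,x_2)$, and $(\f_t,\f_{x_2})$ is a convex combination of their gradients. By \eqref{FP} and the convexity of $g$ on $[Q,\infty)$, for some $\lambda\in[0,1]$,
$$\f_t=\lambda g(\pi_F)+(1-\lambda)g(\pi_P)\ge g\big(\lambda\pi_F+(1-\lambda)\pi_P\big)=g(|\f_{x_2}|)\ge-H .$$

Suppose $x_2=0$. If $s\ge2$, then $H=0$, and $\f_t\ge0$ because $V$ is non-decreasing in $t$ on $\{x_2=0\}$. If $s<2$, then $F<5<P$, so $\f_t=kQ=\max g\ge-H$.

\smallskip
{\it Step 4. $V$ is a super-solution.} Let $\f$ touch $V$ from below at a point with $0<t<T$. If $V=P^+$ there, then $\f$ also touches $P^+$ from below, so $\f_t=0$. If $F<0$, then $V=0$ nearby, and again $\f_t=0$. In both cases $\f_t+H\le0$. It remains to consider $0\le V=F<P$; such a point lies in $Z$.

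If $s\ge1$, we use the impulse $\xi=se_1$. Since $m\ge1$, we have $F(t,x+\xi)\ge0$. Hence
$$\N[V](t,x)\le F(t,x+\xi)+1+s=F(t,x)=V(t,x),$$
and nothing more is required.

If $s<1$, then $\chi(s)=1$, and $V=F^+$ nearby. For $x_2\ne0$ we have $(\f_t,|\f_{x_2}|)=\lambda(g(\pi_F),\pi_F)$ for some $\lambda\in[0,1]$. By the concavity of $g$ on $[0,\pi_F]$,
$$\f_t=\lambda g(\pi_F)\le g(\lambda\pi_F)=-H .$$
For $x_2=0$, the function $F$ has a concave corner, so $\f$ can exist only if $F=0$ at the point. Then $V$ vanishes on the whole $x_2$-line through the point, and so $\f_{x_2}=0$. Moreover
$$F(t+\e,x+4\e e_2)=(k-4)Q\e+o(\e)<0$$
for small $\e>0$. Hence $\f_t\le0$, and $\f_t+H\le0$ in this last case too.
\end{proof}

\begin{corollary}
Let $n\ge2$, $\gamma\in(0,1]$ and $\mu\ge0$. Comparison of bounded sub- and super-solutions holds for all $H,K,\ell$ as in Theorem \ref{data} and all $h$ satisfying \eqref{hold} if and only if $\mu\le\gamma$.
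\end{corollary}

\begin{proof}
Sufficiency follows from Theorem \ref{data}. If $\mu>\gamma$, apply Theorem \ref{plane} with $\delta(r)=(1+r)^{-\mu/\gamma}$. With $r=|x|\vee|y|$, the terminal data satisfy
$$|h(x)-h(y)|\le\min\big\{6,\ C(1+r)^{\mu/\gamma}|x-y|\big\}\le C'(1+r)^\mu|x-y|^\gamma .\qedhere$$
\end{proof}

\section{Concluding Remarks}

For QVIs with a fixed cost and a general Hamiltonian satisfying (A1), comparison depends on how quickly a super-solution can regain the height lost in an impulse. For bounded functions and coercive costs, Theorems \ref{main} and \ref{nec} give the exact condition, in both the first and the second order case. The constraint $\bar V\le\N[\bar V]$ proposed in \cite{ZFY} does not change this threshold: our proofs do not use it, and the super-solutions in all our counterexamples satisfy it.

Some questions remain open. We have not shown that \eqref{osg} is necessary when $\nu<1$. Theorem \ref{data} is optimal among power scales, but we do not decide the non-integrable scales smaller than $1/r$, such as $1/(r\log r)$. Finally, Theorem \ref{plane} uses a cone with empty interior, and we do not know whether uniqueness can fail under \eqref{glob} when $n=1$ or $K=\R^n$.

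\end{document}
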